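# THE MARGINAL PROBLEM FOR RÉNYI ENTROPIES AND DECOMPOSABLE DISTRIBUTIONS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

Jiroušek proved that the solution of a finite marginal problem with maximum Shannon entropy is decomposable with respect to every junction tree covering the marginals. We extend this theorem to all Rényi entropies by placing a hidden variable with $r$ values on each edge of the same tree. If the tree has $J$ nodes and the space has $e^L$ points, any solution can be replaced by a solution of this form that loses no Shannon entropy and at most $JL/r$ of each Rényi entropy. The original theorem is the case $r=1$. For orders $\alpha\ge 1/2$ a loss $O(JL^2/r^2)$ is attainable. For a fixed order, a fixed small loss and $L$ at least of order $J\ln J$, the number of hidden values needed in the worst case is of order $L$ if $0<\alpha<1$, and of order $L\sqrt J$ if $\alpha>1$.

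## 1. INTRODUCTION

To integrate knowledge given by low-dimensional distributions, one selects a joint distribution having them as marginals, and one must be able to store it. Jiroušek [6] showed that the maximizer of Shannon entropy, like every iterate of the Iterative Proportional Fitting Procedure (IPFP), can be stored in the tables of a junction tree. Later work improved the implementation [7, 15] and developed tensor network representations [4], again for Shannon entropy.

That criterion is questioned in [6] itself, and the Rényi entropies $H_\alpha$ are its standard alternatives [8]. Their maximizers under linear constraints obey a power law [10], which in general does not factorize. Maximum Rényi entropy rates have been determined for some constraints [3], and couplings with a hidden variable are used in optimal transport [14]. We know of no earlier counterpart of the theorem of [6] for $\alpha\ne1$.

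The present paper gives one. The junction tree is unchanged, the marginals are met exactly, and the bounds do not depend on the given probabilities. Let $J$ be the number of nodes and $L$ the logarithm of the number of configurations. The number of hidden values required to come within $\varepsilon\le 1/2$ of the maximum of $H_\alpha$ is as follows, with $c,C$ depending only on $\alpha$.

| order | always sufficient | sometimes necessary |
|---|---|---|
| $0<\alpha<1$ | $C(L+\ln\frac1\varepsilon)\ln\frac1\varepsilon$ | $cL$ |
| $\alpha=1$, see [6] | $1$ | $1$ |
| $1<\alpha\le\infty$ | $\lceil12L\sqrt{J/\varepsilon}\,\rceil$ | $cL\sqrt J\,(\varepsilon\ln\frac1\varepsilon)^{-(1-1/\alpha)/2}$ |

The lower bounds assume that $\varepsilon$ is small and $L$ is at least of order $J\ln(J/\varepsilon)$. They match the upper bounds in $L$ and $J$. For $\alpha=\infty$ they also match in $\varepsilon$, up to a factor $\sqrt{\ln(1/\varepsilon)}$. The last section describes an iterative procedure that works in the enlarged tables only.

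## 2. CRITERIA FOR KNOWLEDGE INTEGRATION

Let the variables $X=(X_1,\dots,X_N)$ have finite value sets, each with at least two elements. Denote their product by $\mathbf X$, and put $n=|\mathbf X|$ and $L=\ln n$. For a set $S$ of variables, $\mathbf X_S$ is its set of configurations and $P^S$ is the marginal of $P$. We are given a system $\theta=\{P_{S_1},\dots,P_{S_K}\}$ for which
$$\Pi_\theta=\{P:\ P^{S_k}=P_{S_k}\text{ for all }k\}$$
is nonempty. The Rényi entropy is
$$H_\alpha(P)=\frac1{1-\alpha}\ln\sum_xP(x)^\alpha ,$$
extended by limits to $\alpha=0,1,\infty$. Thus $H_1=H$ is Shannon entropy and $H_\infty(P)=-\ln\max P$. We write $I(P\|Q)$ for the $I$-divergence and $I(\cdot\,;\cdot)$ for mutual information.

All these criteria can be compared at once by means of the Lorenz curve
$$\mathcal L_P(b)=\max\Big\{\sum_xP(x)\varphi(x):\ 0\le\varphi\le1,\ \sum_x\varphi(x)\le b\Big\}.$$
We call $Q$ *$\varepsilon$-flatter* than $P$ if $\mathcal L_Q(b)\le\mathcal L_P(e^\varepsilon b)$ for all $b\ge0$.

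**Lemma 1.** (1) If $Q$ is $\varepsilon$-flatter than $P$, then $e^\varepsilon\sum_x\phi(e^{-\varepsilon}Q(x))\ge\sum_x\phi(P(x))$ for every continuous concave $\phi$ with $\phi(0)=0$. In particular, $H_\alpha(Q)\ge H_\alpha(P)-\varepsilon$ for all $\alpha\in[0,\infty]$.

(2) If $0<a\le1/2$ and $\|P-P'\|_1\le2n^{-3/a}$, then $|H_\alpha(P)-H_\alpha(P')|\le6/(an^2)$ for all $\alpha\in[a,\infty]$.

*Proof.* (1) The derivatives of $\mathcal L_Q(e^{-\varepsilon}b)$ and $\mathcal L_P(b)$ are nonincreasing step functions with integral 1, and the second majorizes the first. The Hardy–Littlewood–Pólya inequality [12] gives the first claim. For the second take $\phi(t)=\pm t^\alpha$ and pass to limits.

(2) For $\alpha\ge2$ we have $H_\alpha(P)=-\frac\alpha{\alpha-1}\ln\|P\|_\alpha$ and $\|P\|_\alpha\ge1/n$, so the difference is at most $2n\|P-P'\|_1\le4n^{-5}$.

Let $a\le\alpha<2$. Up to a term independent of $x$, the partial derivative of $H_\alpha$ in $P(x)$ is $-\alpha\int_1^zv^{\alpha-2}dv$, where $z=P(x)e^{H_\alpha(P)}\in[P(x),n]$. Its modulus is at most $2n+4P(x)^{a-1}$. Integration along the segment from $P$ to $P'$ bounds the difference by
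$$4n^{-5}+\frac4a\sum_x|P(x)-P'(x)|^a\le4n^{-5}+\frac{4\sqrt2}{an^2}\le\frac6{an^2}.\qquad\square$$

## 3. DECOMPOSABLE DISTRIBUTIONS WITH HIDDEN VARIABLES

Fix a sequence $\zeta=(R_1,\dots,R_J)$, $J\ge2$, of sets that together contain all variables and have the running intersection property. That is, each $j\ge2$ has a chosen parent $\mathrm{pa}(j)<j$ with
$$T_j=R_j\cap(R_1\cup\dots\cup R_{j-1})\subset R_{\mathrm{pa}(j)}.$$
Put $T_1=\emptyset$. Let $U_j$ consist of the variables that occur in the subtree rooted at $j$ but not in $T_j$. They occur in no set outside that subtree. We say that $\zeta$ *covers* $\theta$ if every $S_k$ lies in some $R_j$.

A distribution $P$ is *decomposable* if $P=\prod_jP^{R_j}/P^{T_j}$. Equivalently, it is a product of nonnegative functions of the sets $R_j$. In that case $U_j$ is independent of the remaining variables given $T_j$ (see [11]).

**Definition.** A distribution on $\mathbf X$ is *$r$-decomposable* if it is the marginal of a distribution of $X,Y_2,\dots,Y_J$, each $Y_j$ having at most $r$ values, which is decomposable with respect to the sets
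$$\tilde R_j=R_j\cup\{Y_j\}\cup\{Y_i:\mathrm{pa}(i)=j\},$$
where $Y_1$ is omitted.

For $r=1$ this is ordinary decomposability. Put $D=\sum_j|\mathbf X_{R_j}|$. If no node has more than two children, an $r$-decomposable distribution is stored in $r^3D$ numbers. This shape of the tree can be arranged by repeating sets, with fewer than $2J$ sets in all.

Every distribution is $n$-decomposable, as one sees by taking all $Y_j=X$. A mixture of an $r_1$-decomposable and an $r_2$-decomposable distribution is $(r_1+r_2)$-decomposable: give the components disjoint sets of hidden values.

Let $W_j$ consist of $R_j\setminus T_j$ and the $Y_i$ with $\mathrm{pa}(i)=j$. Let $O_j$ consist of $R_1\cup\dots\cup R_{j-1}$ and the $Y_i$ with $\mathrm{pa}(i)<j<i$. Up to the order of coordinates,
$$(W_J,O_J)=X,\qquad(Y_j,O_j)=(W_{j-1},O_{j-1}),\qquad O_1=\emptyset.\tag{3.1}$$
An *encoding* defines $Y_j=f_j(W_j,T_j)$ successively for $j=J,J-1,\dots$. Under an encoding, $W_j$ is a function of $U_j\cup T_j$. Moreover $O_j$ is a function of the variables outside $U_j$, because the nodes $1,\dots,j-1$ and the subtrees of all $i$ with $\mathrm{pa}(i)<j<i$ lie outside the subtree of $j$.

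The next lemma supplies the maps $f_j$. The duality argument that ends its proof is a case of Renes's theorem on relative submajorization [13]. A rate $r^{-2}$ is also known for the loss of mutual information when outputs of a binary-input channel are merged [9]. Here we need a pointwise bound together with exact recovery of one distribution.

**Lemma 2.** Let $p,u$ be distributions on a finite set, and let $0<\lambda\le\lambda'$. Suppose that $u\ge e^{-\lambda}$ and that the values of $\ln(u/p)$ on the support of $p$ lie in an interval of length $\lambda'$. For every $r\ge1$ there are a map $f$ into $\{0,\dots,r\}$, equal to $0$ exactly where $p=0$, and a stochastic matrix $B$ such that the images $\hat p,\hat u$ under $f$ satisfy
$$\hat pB=p,\qquad\hat uB\le e^\eta u,\qquad\eta=\min\{\lambda/r,\ 4\lambda\lambda'/r^2\}.$$

*Proof.* Number the support of $p$ so that $s_l=u_l/p_l$ is nondecreasing. Put $a_l=p_1+\dots+p_l$ and $b_l=u_1+\dots+u_l$, and let $\beta$ be the piecewise linear function through $(0,0)$ and the points $(a_l,b_l)$. Then $\beta(p(A))\le u(A)$ for every set $A$.

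Divide the indices into consecutive groups, which will be the values of $f$. Let $\hat\beta$ interpolate $\beta$ at $0$ and at the ends of the groups. Its slopes $\hat s_y=\hat u_y/\hat p_y$ are nondecreasing. Suppose that within a group $\ln b_l$ varies by at most $\delta$ and $\ln s_l$ by at most $\delta'$. If $k$ is the last index of the group of $l$, then
$$\hat\beta(a_l)\le b_k-e^{-\delta'}(b_k-b_l)\le c\,b_l,\qquad c=e^{-\delta'}+(1-e^{-\delta'})e^\delta .$$
Hence $\hat\beta\le c\beta$ everywhere.

Cutting the range of $\ln b_l$ into $r$ equal parts gives $\ln c\le\lambda/r$. Alternatively, cut the range of $(\ln b_l)/\lambda+(\ln s_l)/\lambda'$ into $r$ equal parts. Both summands are nondecreasing, so we may take $\delta=2\lambda/r$ and $\delta'=2\lambda'/r$. As a function of $\delta$, $\ln c$ is convex, vanishes at $0$, and equals $\ln(2\cosh\delta'-1)\le\delta'^2$ at $\delta'$. Therefore $\ln c\le\delta\delta'$. The better of the two divisions has $c\le e^\eta$.

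We claim that some coupling $\pi$ of $\hat p$ and $p$ satisfies $\sum_y\pi(y,l)\hat s_y\le cu_l$ for all $l$. Otherwise separation of convex sets gives a vector $\omega\ge0$ with $\sum\pi(y,l)\hat s_y\omega_l>c\sum u_l\omega_l$ for every coupling. But for the coupling that orders $\hat s$ and $\omega$ oppositely, the left side is
$$\int_0^\infty\hat\beta(p\{\omega>v\})\,dv\le c\int_0^\infty u\{\omega>v\}\,dv=c\sum_lu_l\omega_l .$$
This proves the claim. Put $B(y,l)=\pi(y,l)/\hat p_y$. If $p$ has zeros, let $B(0,\cdot)$ be $u$ conditioned on them. □

## 4. SOLUTION OF THE PROBLEM FOR ALL ORDERS

We first prove a statement about an arbitrary distribution and an arbitrary decomposable prior.

**Theorem 1.** Let $P_0$ be decomposable and $P\ll P_0$. Let the positive values of $P_0$ and $P$ be at least $e^{-\lambda}$ and $e^{-\Lambda}$ respectively, where $\lambda>0$. For every integer $r\ge1$ there is a stochastic matrix $\Phi$ on $\mathbf X$ such that $Q=P\Phi$ is $r$-decomposable and

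(1) $Q^{R_j}=P^{R_j}$ for all $j$,

(2) $I(Q\|P_0)\le I(P\|P_0)$,

(3) $P_0\Phi\le e^{(J-1)\eta}P_0$, where $\eta=\min\{\lambda/r,\ 4\lambda(\lambda+\Lambda)/r^2\}$.

*Proof.* We construct an encoding for $j=J,\dots,2$. For a value $t$ of $T_j$ with $P(t)>0$, let $p$ and $u$ be the conditional laws of $W_j$ under $P$ and $P_0$, regarded on the support of $u$. Since $(W_j,T_j)$ is a function of $X$, we have $u\ge e^{-\lambda}$. Where $p>0$, the ratio $u/p$ is proportional to $P_0(w,t)/P(w,t)\in[e^{-\lambda},e^\Lambda]$. Lemma 2 with $\lambda'=\lambda+\Lambda$ provides $f_j(\cdot,t)$ and a kernel $B_j(w\mid y,t)$. If $P(t)=0<P_0(t)$, take $f_j=0$ and $B_j=u$. All remaining values are arbitrary.

The matrix $\Phi$ describes the following experiment. Compute $W_1$ from $x$ and discard everything else. Then, for $j=2,\dots,J$, draw a new $W_j$ from $B_j(\cdot\mid Y_j,T_j)$. By (3.1) this produces a point of $\mathbf X$. If the input has law $P$, the joint law of $W_1$ and the new variables is
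$$\tilde Q=P(w_1)\prod_{j\ge2}B_j(w_j\mid y_j,t_j),$$
a product of functions of the sets $\tilde R_j$.

The pair $(W_j,T_j)$ has the same law under $\tilde Q$ as under $P$ with the encoding. This is clear for $j=1$. If it holds for $\mathrm{pa}(j)$, it holds for the subvector $(Y_j,T_j)$, and $\hat pB=p$ carries it to $j$. Thus (1) holds. Also $\tilde Q(Y_j=0)=0$, so $Q$ is $r$-decomposable.

Under $P_0$ with the encoding, $W_j$ and $O_j$ are independent given $T_j$. So the laws of $(W_j,O_j)$ and $(Y_j,O_j)$ are $P_0(o)u(w)$ and $P_0(o)\hat u(y)$. The kernel $B_j$ sends the latter to at most $e^\eta$ times the former. By (3.1), applying this $J-1$ times gives (3).

For $M=P$ with the encoding, and for $M=\tilde Q$, let $d_j(M)$ be the divergence of the law of $(W_j,O_j)$ from its law under $P_0$. The chain rule and the same conditional independence give
$$d_j(M)-d_{j-1}(M)=\Delta_j+I_M(W_j;O_j\mid T_j)-I_M(Y_j;O_j\mid T_j).$$
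Here $\Delta_j$ is the conditional divergence of $W_j$ given $T_j$ minus that of $Y_j$ given $T_j$. It is the same for both $M$. The difference of mutual informations is nonnegative under $P$, where $Y_j$ is a function of $(W_j,T_j)$. It is nonpositive under $\tilde Q$, where $W_j$ is drawn from $(Y_j,T_j)$ alone. Since $d_1(P)=d_1(\tilde Q)$, summation gives (2). □

**Remark.** Take $r=1$, and let $P$ be the $I$-projection of $P_0$ on a set defined by marginals covered by $\zeta$. By (1), (2) and uniqueness of the projection, $Q=P$, so $P$ is decomposable. For uniform $P_0$ this is Theorem 1 of [6]. Applied to each step of IPFP, it is Theorem 2 of [6].

**Theorem 2.** Let $\zeta$ cover $\theta$, let $P\in\Pi_\theta$, and let $r\ge1$ be an integer.

(1) Some $r$-decomposable $Q\in\Pi_\theta$ is $(JL/r)$-flatter than $P$ and satisfies $H(Q)\ge H(P)$.

(2) For every $a\in(0,1/2]$, some $r$-decomposable $Q\in\Pi_\theta$ satisfies
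$$H_\alpha(Q)\ge H_\alpha(P)-\frac{64JL^2}{ar^2}\qquad\text{simultaneously for all }\alpha\in[a,\infty].$$

*Proof.* Apply Theorem 1 with uniform $P_0$ and $\lambda=L$. The column sums of $\Phi$ are at most $e^\varepsilon$, where $\varepsilon=(J-1)\eta$. If $\varphi$ is admissible in the definition of $\mathcal L_Q(b)$, then $\Phi\varphi$ is admissible for $\mathcal L_P(e^\varepsilon b)$ and gives the same value. So $Q$ is $\varepsilon$-flatter than $P$, which proves (1).

Assertion (2) follows from (1) for $r=1$, and holds with $Q=P$ for $r\ge n$. Otherwise write $P=(1-\tau)P'+\tau P''$, where $P'$ is $P$ conditioned on $\{P\ge n^{-1-3/a}\}$ and $\tau\le n^{-3/a}$. Apply Theorem 1 to $P'$ with $r-1$ hidden values and to $P''$ with one, obtaining $Q'$ and $Q''$. Then $Q=(1-\tau)Q'+\tau Q''$ is $r$-decomposable and belongs to $\Pi_\theta$.

For $P'$ we may take $\lambda+\Lambda\le4L/a$, and $r-1\ge r/2$. So $Q'$ is $64(J-1)L^2/(ar^2)$-flatter than $P'$. By Lemma 1, the passages from $P$ to $P'$ and from $Q'$ to $Q$ together cost at most $12/(an^2)\le64L^2/(ar^2)$. □

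Below order 1 the dependence on $J$ disappears, and a plain mixture suffices. The proof approximates a power by a sum of exponentials, as in Beylkin and Monzón [1]. From now on, $c$ and $C$ denote positive constants depending only on $\alpha$, and $\asymp$ means equality up to such factors.

**Theorem 3.** Let $\zeta$ cover $\theta$, $0<\alpha<1$ and $0<\varepsilon\le1/2$. Some mixture $Q\in\Pi_\theta$ of at most $C(L+\ln\frac1\varepsilon)\ln\frac1\varepsilon$ decomposable distributions satisfies $H_\alpha(Q)\ge\max_{\Pi_\theta}H_\alpha-\varepsilon$.

*Proof.* Let $P$ maximize $H_\alpha$, and let $F$ be the union of the supports of the members of $\Pi_\theta$. Both $t^\alpha$ and $-t\ln t$ have infinite slope at $0$, so $F$ is the support of $P$ and of the Shannon maximizer. The latter is decomposable, hence $\mathbf 1_F$ is a product of functions of the sets $R_j$. Lagrange multipliers give $P=G^{-s}$ on $F$, where $s=1/(1-\alpha)$ and $G=\sum_kg_k(x_{S_k})\ge1$. Each function $e^{-tG}\mathbf 1_F$ is a multiple of a decomposable distribution.

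Let $0<\delta<1/3$, $h=1/\ln(1/\delta)$ and $\rho=(n/\delta)^{1/\alpha}$. The density $\psi(v)=e^{sv-e^v}/\Gamma(s)$ is at most $Ce^{-|v|}$. Its Fourier transform $\Gamma(s+i\xi)/\Gamma(s)$ has modulus at most $Ce^{-|\xi|}$. Poisson summation therefore gives
$$\Big|h\sum_{l\in\mathbb Z}\psi(lh+v)-1\Big|\le C\delta\quad\text{for all }v.$$
For $0\le v\le\ln\rho$, the terms with $|lh|>\ln(\rho/\delta)$ contribute $O(\delta)$. Define, on $F$,
$$P'=\frac{h\,G^{-s}}{1+C\delta}\sum_{|lh|\le\ln(\rho/\delta)}\psi(lh+\ln G),$$
and put $P'=0$ elsewhere. This is a positive combination of the functions $\exp(-e^{lh}G)\mathbf 1_F$. We have $P'\le P$ everywhere, and $P'\ge(1-O(\delta))P$ where $G\le\rho$. The points with $G>\rho$ contribute at most $\delta$ to $\sum P^\alpha\ge1$. Hence $\sum P'^\alpha\ge(1-O(\delta))\sum P^\alpha$.

Replace the measure $P-P'$ by the multiple of a decomposable distribution with the same $R_j$-marginals, and add $P'$. The result $Q$ lies in $\Pi_\theta$, and $Q\ge P'$. It has at most $2\ln(\rho/\delta)/h+2$ components. Take $\delta=c\varepsilon$. □

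## 5. LOWER BOUNDS

Hidden values are needed already for one-dimensional marginals. In this section $N=J$, $S_j=R_j=\{X_j\}$ and $\mathrm{pa}(j)=j-1$.

**Theorem 4.** For each $\alpha\in(0,\infty]$, $\alpha\ne1$, there is $\varepsilon_0>0$ with the following property. Let $J\ge2$, $0<\varepsilon\le\varepsilon_0$, and let $\ell\ge J\ln(J/\varepsilon)$ be an integer. There are value sets with $L\asymp\ell$ and a system $\theta$ such that, if an $r$-decomposable $Q\in\Pi_\theta$ has $H_\alpha(Q)\ge\max_{\Pi_\theta}H_\alpha-\varepsilon$, then
$$r\ge cL\quad(\alpha<1),\qquad r\ge cL\sqrt J\,\big(\varepsilon\ln\tfrac1\varepsilon\big)^{-(1-1/\alpha)/2}\quad(\alpha>1).$$

*Proof for $\alpha<1$.* Let the value sets of $X_1$ and $X_2$ consist of blocks of sizes $2^i$, $i=1,\dots,\ell$. The other variables are binary and almost surely constant. Let $P$ spread mass $w_i=\kappa2^{-2i(1-\alpha)/\alpha}$ uniformly over the $i$th diagonal block, where $\kappa$ normalizes. Let $\theta$ consist of its marginals. Then $\sum P^\alpha=\kappa^\alpha\ell$.

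Let $Q_{ik}$ be the masses of the blocks under $Q$, and $M_{ik}=Q_{ik}/\sqrt{w_iw_k}$. Since $X_1,X_2$ are independent given $Y_2$, the matrix $M$ has rank at most $r$. Its operator norm is at most $1$ by the Cauchy–Schwarz inequality, so $\sum M_{ik}^2\le r$. From $Q_{ik}\le\min(w_i,w_k)$ we get $M_{ik}\le2^{-|i-k|(1-\alpha)/\alpha}$. Concavity and Hölder's inequality yield
$$\kappa^{-\alpha}\sum Q^\alpha\le\sum M_{ik}^\alpha\le\sum M_{ik}^{\alpha/2}2^{-|i-k|(1-\alpha)/2}\le r^{\alpha/4}(C\ell)^{1-\alpha/4}.$$
The left side is at least $e^{-\varepsilon}\ell$, so $r\ge c\ell$. □

*Proof for $\alpha>1$.* Put $\gamma=1/(\alpha-1)$, with $\gamma=0$ for $\alpha=\infty$, and $h=1/\lceil J/\varepsilon\rceil$. Each value of $X_j$ carries a score $Z_j$. The scores are the multiples of $h$ in $[0,\ell)$ for $j=1$, in $[0,1)$ for $1<j<J$, and in $[0,3\ell)$ for $j=J$. A score $z$ is carried by $\lceil Je^z\rceil$ values. The assumption on $\ell$ gives $L\asymp\ell$. Write
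$$\Sigma_j=Z_1+\dots+Z_j,\qquad V=3\ell-\Sigma_J,\qquad V_\pm=\max(\pm V,0).$$

Let $\nu$ be counting measure multiplied by $h^J/(\ell J^Je^{3\ell})$. A score vector with $V=v$ has measure $\asymp h^Je^{-v}/\ell$. Each of the $\ell h^{1-J}$ choices of $(z_1,\dots,z_{J-1})$ is compatible with every multiple $v$ of $h$ in $(0,\ell]$. Thus $\nu(V=v)\asymp he^{-v}$ for these $v$, and the upper estimate holds for all $v$.

Let $P$ have density $p=\kappa V^\gamma$ on $\{V>0\}$ and $0$ elsewhere, so that $\kappa\asymp1$. Let $\theta$ consist of its marginals. Denote by $q$ the density of $Q$, and by $\tilde Q$ its decomposable extension to $Y=(Y_2,\dots,Y_J)$. We shall show that $Y$ must describe $Z$ accurately, although consecutive $Y_j$ largely repeat each other.

*Step 1: $Q$ is close to $P$.* We claim that
$$\mathsf E_QV_-\le C\varepsilon,\qquad\tau:=\int(p-q)_+\,d\nu\le C\sqrt\varepsilon.\tag{5.1}$$
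Equality of marginals gives $\mathsf E_QV=\mathsf E_PV$, that is, $\int V_+(q-p)\,d\nu=\mathsf E_QV_-$.

For finite $\alpha$ put $\Delta=q^\alpha-p^\alpha-\alpha p^{\alpha-1}(q-p)\ge0$. Since $p^{\alpha-1}=\kappa^{\alpha-1}V_+$ and $H_\alpha(Q)\ge H_\alpha(P)-\varepsilon$,
$$\int\Delta\,d\nu+\alpha\kappa^{\alpha-1}\mathsf E_QV_-=\int(q^\alpha-p^\alpha)\,d\nu\le C\varepsilon .$$
Where $q<p$ we have $\Delta\ge cp^{\alpha-2}(p-q)^2$. Also $\int_{V>0}p^{2-\alpha}d\nu\le C\sum_{v>0}hv^{\gamma-1}e^{-v}\le C$. The Cauchy–Schwarz inequality completes (5.1).

For $\alpha=\infty$ we have $q\le e^\varepsilon\kappa$ and
$$\int V_+(e^\varepsilon p-q)\,d\nu+\mathsf E_QV_-=(e^\varepsilon-1)\mathsf E_PV\le C\varepsilon ,$$
with nonnegative integrand. Hence $\tau\le P(V\le\sqrt\varepsilon)+C\sqrt\varepsilon$, and (5.1) follows again.

*Step 2: near the boundary, $Y$ confines $Z$ to a small ball.* Define $\sigma$ by $\sigma^{1+\gamma}=M\sqrt{\varepsilon\ln(1/\varepsilon)}$. The constant $M\ge1$ is chosen below, and then $\varepsilon_0\le1/e$ is taken so small that $\sigma\le1/2$. Note that $\sigma\ge\sqrt\varepsilon\ge h\sqrt J$. The event $A=\{0<V\le\sigma\}$ has $P(A)\asymp\sigma^{1+\gamma}$.

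Given $Y=y$, the law $\mu$ of $Z$ under $\tilde Q$ is a product measure. Take independent samples $Z,Z'$ from it and put
$$\delta_y=\Pr\big(Z,Z'\in A,\ \|Z-Z'\|_2>8\sigma\big).$$
Condition on the unordered pairs $\{Z_j,Z_j'\}$. This fixes $V+V'$ and $d=\|Z-Z'\|_2$, while $V'-V$ is a sum with independent symmetric signs. Its second moment is $d^2$ and its fourth is at most $3d^4$. By the Paley–Zygmund inequality it exceeds $d/2$ with probability at least $3/32$, provided $d>0$. Thus
$$\delta_y\le11\Pr\big(0<V+V'\le2\sigma,\ V'-V>4\sigma\big).$$
On the last event $\sigma<V_-<V'\le3V_-$. By independence,
$$\delta_y\le33\,\mathsf E_\mu[V_-]\ \mathsf E_\mu[\mathbf 1_{V>\sigma}/V].$$

Averaging over $Z'\in A$ gives a point $\bar z_y$ with $\mu(A,\|Z-\bar z_y\|_2>8\sigma)\le\delta_y/\mu(A)$, unless $\mu(A)=0$. This probability is also at most $\mu(A)$, hence in every case at most $\sqrt{\delta_y}$. By (5.1),
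$$\mathsf E_Q[\mathbf 1_{V>\sigma}/V]\le\mathsf E_P[\mathbf 1_{V>\sigma}/V]+\tau/\sigma\le C\ln(1/\varepsilon).$$
Averaging over $y$ with the Cauchy–Schwarz inequality, we obtain
$$\tilde Q\big(A,\ \|Z-\bar z_Y\|_2>8\sigma\big)\le C\sqrt{\varepsilon\ln(1/\varepsilon)},$$
with $C$ independent of $M$. Choose $M$ so that this bound plus $\tau$ is at most $P(A)/2$.

Restrict the measure $\tilde Q(x,y)\min\{1,P(x)/Q(x)\}$ to $A\cap\{\|Z-\bar z_Y\|_2\le8\sigma\}$. Its mass is at least $P(A)/2$. Its normalization $Q^*$ therefore satisfies
$$Q^*(x,y)\le2\tilde Q(x,y)\mathbf 1_A/P(A),\qquad Q^*(x)\le2P(x\mid A).\tag{5.2}$$
All entropies below refer to $Q^*$.

*Step 3: consecutive hidden variables share information.* Fix $j<J$, and now let $\mu$ be the law of $Z$ under $\tilde Q$ given $Y_{j+1}=y$. Let $m_y$ be a median of $\Sigma_j$ under $\mu(\cdot\mid A)$, arbitrary if $\mu(A)=0$. For $d\ge2$ put $\pi=\mu(A,|\Sigma_j-m_y|\ge d)$.

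Two independent samples from $\mu$ both lie in $A$ and satisfy $\Sigma_j-\Sigma_j'\ge d$ with probability at least $\pi^2/4$. On this event the vector $(Z_1,\dots,Z_j,Z'_{j+1},\dots,Z'_J)$ has $V\le1-d\le-d/2$. By conditional independence that vector also has law $\mu$. Hence $\pi^2\le8\,\mathsf E_\mu V_-/d$. Averaging and using (5.1) and (5.2),
$$Q^*\big(|\Sigma_j-m_{Y_{j+1}}|\ge d\big)\le C/\sqrt d .$$

An integer variable $\xi$ has entropy at most $C+2\mathsf E\ln(1+|\xi|)$. So $\xi_j=\lfloor\Sigma_j\rfloor$ satisfies $H(\xi_j\mid Y_{j+1})\le C$. For $1<j<J$ we have $\xi_j-\xi_{j-1}\in\{0,1\}$, whence also $H(\xi_j\mid Y_j)\le C$.

Under $P(\cdot\mid A)$, given $Z_2,\dots,Z_{J-1}$ and $V$, all values of $Z_1$ have comparable probabilities. By (5.2), each value of $\xi_j$ has $Q^*$-probability at most $C/\ell$. Consequently, for $1<j<J$,
$$I(Y_j;Y_{j+1})\ge H(\xi_j)-H(\xi_j\mid Y_j)-H(\xi_j\mid Y_{j+1})\ge\ln\ell-C .$$
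The chain rule gives
$$H(Y)\le(J-1)\ln r-(J-2)\ln\ell+CJ.\tag{5.3}$$

*Step 4: counting.* By (5.2), each score vector has $Q^*$-probability at most $Ch^J/(\ell\sigma)$. Since $h\sqrt J\le\sigma$, comparison of volumes shows that a ball of radius $8\sigma$ contains at most $(C\sigma/(h\sqrt J))^J$ points of $h\mathbb Z^J$. Thus
$$\ln(\ell\sigma/h^J)-C\le H(Z)\le H(Y)+J\ln\frac{C\sigma}{h\sqrt J}.$$
With (5.3) this becomes $(J-1)\ln r\ge(J-1)\ln(\ell/\sigma)+\frac J2\ln J-CJ$. Hence $r\ge c\ell\sqrt J/\sigma$, which is the assertion because $1/(1+\gamma)=1-1/\alpha$. □

**Remark.** These are worst-case bounds for a given tree, and the examples use large value sets. The path becomes the only junction tree of the system if each two consecutive sets receive a common binary variable with a degenerate marginal. The exact dependence on $\varepsilon$ is left open.

## 6. AN ITERATIVE ALGORITHM

Theorem 2 starts from a solution $P$, which need not be available. The following procedure uses only $\theta$ and, like IPFP, fits the marginals in the limit. Its rounding of counts is taken from approximate counting of knapsack solutions [5], and its outer loop is Blackwell's approachability scheme [2].

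**Algorithm.**

*Input.* A system $\theta$ with $\Pi_\theta\ne\emptyset$, an order $\alpha\in(0,\infty]$, and $\varepsilon>0$.

*Output.* The averages $\bar Q_i=(Q_1+\dots+Q_i)/i$.

I. *Initial phase.* Choose $\zeta$ covering $\theta$ in which no node has more than two children. Assign each $S_k$ to one set $R_j$ containing it. Put $g_k=0$ on $\mathbf X_{S_k}$, and $r=2\lfloor JL/\varepsilon\rfloor+2$.

II. *Iterative phase.* For $i=1,2,\dots$, let $G=\sum_kg_k$, and let $G_j$ be the sum of the terms assigned to the subtree of $j$.

(i) Construct an encoding for $j=J,\dots,1$, now including a variable $Y_1$. For each value $t$ of $T_j$ and $w$ of $W_j$, compute the number $u(w,t)$ of configurations of $U_j$ producing $w$, and the mean of $G_j$ over them. This is done by multiplying the children's counts and adding their means to the terms assigned to $j$. Sort the $w$ with $u>0$ by decreasing mean, with cumulative counts $b_1<b_2<\cdots$. Cut the list into runs on which $\lfloor J\ln b_l/\varepsilon\rfloor$ is constant, and split off the first element of each run. Let $Y_j\le r$ be the number of the piece containing $W_j$.

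(ii) Among the distributions on $\mathbf X$ that are functions of $Y_1$ and satisfy $\mathsf E_QG\ge\sum_k\langle g_k,P_{S_k}\rangle$, let $Q_i$ maximize $H_\alpha$.

(iii) Replace each $g_k$ by $g_k+P_{S_k}-Q_i^{S_k}$.

**Theorem 5.** Step (ii) is always feasible, every $Q_i$ is $r$-decomposable, and
$$H_\alpha(\bar Q_i)\ge\max_{\Pi_\theta}H_\alpha-\varepsilon,\qquad\sum_k\|\bar Q_i^{S_k}-P_{S_k}\|_2^2\le\frac{2K}i .$$

*Proof.* We first show that for any distribution $P$ there is a distribution $Q$, a function of $Y_1$, with $\max Q\le e^\varepsilon\max P$ and $\mathsf E_QG\ge\mathsf E_PG$.

Suppose the current distribution is a function of $(W_j,O_j)$, as $P$ is for $j=J$. Fix the variables outside $U_j$, which fixes $O_j$ and $G-G_j$. Let this section have mass $\pi>0$ and maximum $m$, and let $b_{l-1}<\pi/m\le b_l$, where $b_0=0$. Give probability $m$ to each configuration producing one of the first $l-1$ values of $W_j$, and spread the remaining mass evenly over those producing the $l$th. This does not decrease the mean of $G$.

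If $l$ begins a run, the section is now a function of $Y_j$. Otherwise let $l'<l$ begin its run, and spread $\pi$ uniformly over the configurations producing the first $l'$ values. The mean again does not decrease, and $\pi/b_{l'}\le e^{\varepsilon/J}m$. The new section depends on the fixed variables only through $O_j$, so the new distribution is a function of $(Y_j,O_j)$. By (3.1), $J$ such steps give $Q$.

Now let $P$ maximize $H_\alpha$ on $\Pi_\theta$. Write it as a mixture, with weights $\omega_s$, of the uniform distributions on its $s$ most probable points. Apply the preceding construction to each component and mix the results. We obtain a function $Q$ of $Y_1$ with $\mathsf E_QG\ge\mathsf E_PG=\sum_k\langle g_k,P_{S_k}\rangle$ and
$$\mathcal L_Q(b)\le\sum_s\omega_s\min(1,e^\varepsilon b/s)=\mathcal L_P(e^\varepsilon b).$$
So (ii) is feasible, and $H_\alpha(Q_i)\ge H_\alpha(P)-\varepsilon$ by Lemma 1. The upper level sets of $H_\alpha$ are convex, so the bound passes to $\bar Q_i$.

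Under $Q_i$, the joint law of $X,Y_2,\dots,Y_J$ is a function of $W_1$ times the indicators of the relations $Y_j=f_j(W_j,T_j)$. Hence $Q_i$ is $r$-decomposable.

Finally, by (ii) the increment of $g=(g_k)$ has nonpositive inner product with $g$, and its squared norm is at most $2K$. After $i$ steps, therefore, $\|g\|_2^2\le2Ki$, while $g_k=i(P_{S_k}-\bar Q_i^{S_k})$. □

**Remark.** Step (ii) is equivalent to a convex program in at most $r$ unknowns. Given $Y_j$ and $T_j$, the law of $W_j$ under $Q_i$ is proportional to $u$ on the corresponding piece, so one pass from the root yields all marginals. Apart from that program, an iteration takes $O(r^2D\ln(rD)+KD)$ arithmetic operations, and each $Q_i$ is stored in $O(r^2D)$ numbers.
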